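# Shape-preserving deconvoluting kernels for modal regression with super smooth measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a covariate carries super smooth measurement error, conditional modes are estimated using a kernel whose Fourier transform has compact support. Such a kernel can add modes to the expected estimate and can make a monotone mode curve oscillate. We ask whether this can be avoided, and at what cost. The kernels that never increase a count of fewer than $k$ level crossings of the mode and antimode curves are the Pólya frequency densities of order $k$. For a known symmetric error law with $-\log\phi_U(t)\sim|t|^b/d$, we construct such kernels of every finite order $k\ge2$ that yield consistent estimators. For a smooth joint density, we then find the smallest mean integrated squared error that these kernels allow for the density derivative estimator that defines the modes. For fixed $k$ it exceeds the usual order $(\log n)^{-4/b}$ by a factor $(\log\log n)^4$, and we obtain the exact constant, which is proportional to $(k-1)^2$. We also obtain the exact order uniformly over $2\le k\le\log n$. The lower bounds concern deconvoluting kernel estimators with global bandwidths. They rest on a sharp doubly exponential limit to the decay of the Fourier transform of a Pólya frequency density of finite order.

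**MSC:** Primary 62G08; secondary 62G20, 42A38.

**Keywords:** Deconvoluting kernel, Fourier transform, local mode, log-concavity, total positivity.

## 1. Introduction

Modal regression describes how a response $Y$ depends on a covariate $X$ through the local modes of the conditional density (Einbeck and Tutz, 2006; Chen et al., 2016). Its conclusions are often qualitative: there are two branches, or a branch rises and then falls. It therefore matters whether smoothing alone can produce such features. Zhou and Huang (2016) extended modal regression to error-prone covariates by means of the deconvoluting kernel of Carroll and Hall (1988) and Stefanski and Carroll (1990). In the $y$-direction they use the normal kernel, which never creates modes (Silverman, 1981; Babaud et al., 1986). In the $x$-direction, for super smooth error, they require a kernel with a compactly supported Fourier transform. No such kernel has that property, and along a sloping mode curve its artifacts pass from the $x$-direction to the $y$-direction. The normal kernel is no remedy under normal error, because its variance is infinite unless the bandwidth exceeds the standard deviation of the error.

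Shape-preserving smoothing of error-free data is well understood (Chaudhuri and Marron, 2000). In density deconvolution, Meister (2009) and Balabdaoui et al. (2010) tested monotonicity and the number of modes, and Schmidt-Hieber et al. (2013) gave multiscale confidence statements for ordinary smooth error. The relevant analytic theory is that of Pólya frequency functions. Schoenberg (1951) characterized those of infinite order, and his result implies that their Fourier transforms decay no faster than a normal one. For finite order, Schoenberg (1955) and Khare (2020) studied zeros of the transform of a compactly supported function. We know of no earlier determination of how fast the transform can decay at finite order, and no shape-preserving kernel that can deconvolve normal error consistently. This article supplies both.

Section 2 identifies the kernels that preserve the shape of mode curves. Section 3 determines the fastest decay of their Fourier transforms and the resulting rates. Under normal error with standard deviation $\sigma_u$, the optimal standard deviation of a smoothing window that preserves up to $k-1$ crossings is, in the sense of Theorem 3.1,
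$$
\frac{\sqrt{8(k-1)}}{\pi}\,\frac{\sigma_u\log\log n}{\sqrt{\log n}} .
$$
Section 4 derives finite-sample confidence bounds for the number of crossings, and Section 5 discusses the scope of the results. Conditions and proofs are in the appendices.

## 2. Kernels that preserve the shape of mode curves

### 2.1. Data and measurement error model

Let $(X_j,Y_j)$, $j=1,\dots,n$, be independent with density $p(x,y)$. One observes $Y_j$ and $W_j=X_j+U_j$, where the errors are independent of each other and of the pairs. Their common characteristic function $\phi_U$ is known and satisfies condition (CU) of Appendix A, so that $-\log\phi_U(t)\sim|t|^b/d$. Normal error has $b=2$ and $d=2/\sigma_u^2$.

Write $\phi_f(t)=\int e^{itx}f(x)\,dx$, let $\gamma_v$ be the $N(0,v)$ density, and let subscripts $x,y$ denote partial derivatives. A *kernel* is a real continuous integrable function $K$ that vanishes at infinity and has integral one. The density estimator of Zhou and Huang (2016) is
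$$
\hat p(x,y)=\frac1{nh_1}\sum_{j=1}^nK_U\Big(\frac{W_j-x}{h_1}\Big)\gamma_{h_2^2}(Y_j-y),\qquad
K_U(z)=\frac1{2\pi}\int e^{-izt}\frac{\phi_K(t)}{\phi_U(t/h_1)}\,dt .
$$
Their local constant mode estimator solves $\hat p_y(x,y)=0$. Define
$$
q(x,y)=\int\gamma_{h_2^2}(v-y)\,p(x,v)\,dv,\qquad
\bar p(x,y)=\frac1{h_1}\int K\Big(\frac{u-x}{h_1}\Big)q(u,y)\,du .
$$
Thus $q$ is smoothed in $y$ only, a step that creates no modes, and $\bar p=E(\hat p)$. Any additional mode of $\bar p(x,\cdot)$ arises from the smoothing in $x$.

### 2.2. Faithful kernels

Let $S(g)$ be the number of sign changes of a function $g$ on the line, zeros being ignored. If each $q(x,\cdot)$ has a single critical point $m(x)$, then $S\{q_y(\cdot,y)\}$ is the number of times the mode curve $m$ crosses the level $y$. In general it counts crossings by the curves of modes and antimodes.

**Definition 2.1.** A kernel is *faithful of order $k$* if, for all $p$, $h_1$, $h_2$ and $y$,
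$$
S\{q_y(\cdot,y)\}\le k-1\quad\text{implies}\quad S\{\bar p_y(\cdot,y)\}\le S\{q_y(\cdot,y)\}.
$$

Order two ensures that a monotone mode curve acquires no second crossing of any level. A function $f$ is a *Pólya frequency function of order $k$*, or $\mathrm{PF}_k$, if $\det[f(x_i-y_l)]_{i,l=1}^j\ge0$ for all $j\le k$, $x_1<\dots<x_j$ and $y_1<\dots<y_j$. The next result transfers classical theorems of Schoenberg and Ibragimov to the present setting.

**Proposition 2.1.**

(i) *A kernel is faithful of order $k$ if and only if it is $\mathrm{PF}_k$.*

(ii) *Consider all models $Y=\theta X+\epsilon$ with $X$ normal and $\epsilon$ independent of $X$ with a unimodal density. The function $\bar p(x,\cdot)$ is unimodal in all these models, for all $x,h_1,h_2$, if and only if $K$ is $\mathrm{PF}_2$, that is, log-concave.*

A log-concave density has exponential tails, so its Fourier transform is analytic near the real line and cannot have compact support. Hence every kernel with a compactly supported transform creates an extra mode in some unimodal linear model.

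For $k\ge2$, let $\mathcal P_k$ be the class of $\mathrm{PF}_k$ kernels with mean zero and variance one. With this normalization, $h_1$ is the standard deviation of the smoothing window.

## 3. Asymptotic properties

### 3.1. Preliminary

Because the modes are zeros of $\hat p_y$, we compare kernels through
$$
R_n(K)=\inf_{h_1,h_2>0}E\iint(\hat p_y-p_y)^2\,dx\,dy .
$$
Let $\phi_p$ be the characteristic function of $(X,Y)$ and $\|\cdot\|$ the $L^2$ norm. By Plancherel's theorem, the integrated squared bias and the integrated variance are
$$
\mathrm{IB}=\frac1{4\pi^2}\iint\tau^2|\phi_p(t,\tau)|^2\,\big|1-\phi_K(-h_1t)e^{-h_2^2\tau^2/2}\big|^2\,dt\,d\tau, \tag{3.1}
$$
$$
\mathrm{IV}=\frac{V(K,h_1)}{4\sqrt\pi\,nh_2^3}-\frac{\|\bar p_y\|^2}{n},\qquad
V(K,h)=\frac1{2\pi}\int\frac{|\phi_K(ht)|^2}{\phi_U(t)^2}\,dt. \tag{3.2}
$$
The risk is taken to be infinite when $V=\infty$. Put
$$
\Omega_n=\Big(\frac{d\log n}2\Big)^{1/b},\qquad \rho_n=\frac{\log\log n}{\Omega_n}.
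$$
Suppose that $\phi_K$ is supported on $[-1,1]$ and $1-\phi_K(t)=O(t^2)$. Under (CU) and (CP1), the choice $h_1=h_2=2/\Omega_n$ then gives $R_n(K)=O\{(\log n)^{-4/b}\}$. This is the logarithmic rate familiar from Fan (1991), and it is our benchmark.

For a faithful kernel, the size of $V$ is governed by the tail energy
$$
\mathcal E_K(T)=\int_{|t|\ge T}|\phi_K(t)|^2\,dt .
$$

### 3.2. Convergence rates for a fixed kernel

Let $w_k=\sqrt{8(k-1)}$. The first lemma, proved in Appendices E and F, identifies the fastest possible decay.

**Lemma 3.1.** *Let $k\ge2$.*

(i) *If $K\in\mathcal P_k$ and $0<w<w_k$, there is a $C$ such that $\mathcal E_K(T)\ge\exp(-Ce^{\pi T/w})$ for all $T\ge0$.*

(ii) *If $w>w_k$, there are an even $K\in\mathcal P_k$ and a $\delta>0$ such that $|\phi_K(t)|\le\exp[\delta\{1-\cosh(\pi t/w)\}]$ for all real $t$.*

Part (ii) provides faithful kernels for which $V$ is finite at every bandwidth, under every error law satisfying (CU). Together the two parts give the exact cost of faithfulness.

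**Theorem 3.1.** *Under (CU) and (CP1), for each fixed $k\ge2$,*
$$
\inf_{K\in\mathcal P_k}\liminf_{n\to\infty}\frac{R_n(K)}{\rho_n^4}
=\inf_{K\in\mathcal P_k}\limsup_{n\to\infty}\frac{R_n(K)}{\rho_n^4}
=\frac{16(k-1)^2}{\pi^4}\,\|p_{xxy}\|^2 .
$$

The constant is positive for every $p$. By Proposition 2.1(ii), even the requirement that a straight mode line never acquire a companion costs a factor $(\log\log n)^4$ relative to the benchmark. The infimum is approached by the following choices, which also give the error of the mode estimator.

**Theorem 3.2.** *Assume (CU) and (CP2). Fix $k\ge2$ and $w'>w>w_k$. Take $K$ from Lemma 3.1(ii), $h_1=w'\rho_n/\pi$ and $h_2=h_1^2$. Suppose that $p_y(x,y_M)=0$ and $p_{yy}(x,y_M)<0$. Then there is a neighborhood of $y_M$ in which, with probability tending to one, $\hat p(x,\cdot)$ has exactly one critical point $\hat y_M$. It is a local maximum, and*
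$$
\hat y_M-y_M=-\frac{p_{xxy}(x,y_M)}{2p_{yy}(x,y_M)}\,h_1^2+o_P(h_1^2).
$$

The kernel in the $y$-direction is still normal, so the mean-shift updating formula of Zhou and Huang (2016) keeps its form.

### 3.3. Convergence rates when the order grows

The constants in Lemma 3.1 depend on the kernel. The next lemma, proved in Appendices E and G, is uniform in both the kernel and the order.

**Lemma 3.2.** *There are absolute constants $c,C>0$ such that the following hold for every $k\ge2$.*

(i) *Every $K\in\mathcal P_k$ satisfies $\mathcal E_K(T)\ge\exp(-Cke^{CT/\sqrt k})$ for all $T\ge0$.*

(ii) *Some even $K\in\mathcal P_k$ satisfies $|\phi_K(t)|\le\exp\{3k-k\cosh(ct/\sqrt k)\}$ for all real $t$.*

**Theorem 3.3.** *Assume (CU) and (CP1), and let*
$$
r_{n,k}=\frac{\sqrt k\,\log\{e(\log n)/k\}}{(\log n)^{1/b}} .
$$
*There are positive constants $c,C,n_0$, depending only on $p$ and $\phi_U$, such that for $n\ge n_0$ and $2\le k\le\log n$,*
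$$
c\min(1,r_{n,k})^4\le\inf_{K\in\mathcal P_k}R_n(K)\le C\min(1,r_{n,k})^4 .
$$

Here the kernel may depend on $n$, so the factor $(\log\log n)^4$ at fixed $k$ cannot be removed by tuning the kernel to the sample size. The classes $\mathcal P_k$ decrease in $k$, and taking $b=2$ gives a threshold.

**Corollary 3.1.** *Under normal error and (CP1), for any integers $k_n\ge2$, $\inf_{K\in\mathcal P_{k_n}}R_n(K)\to0$ if and only if $k_n=o(\log n)$.*

## 4. Confidence bounds for the number of crossings

Faithfulness allows inference on shape without estimating the bias due to $h_1$. For $0<\alpha<1$ define
$$
A(K,h)=\int\frac{|\phi_K(ht)|}{\phi_U(t)}\,dt,\qquad
\lambda_n=\frac{A(K,h_1)}{2\pi^2h_2^2\sqrt n}\Big\{1+\sqrt{2\log(1/\alpha)}\Big\}.
$$
Let $\hat N(y)$ be the number of sign changes of $x\mapsto\hat p_y(x,y)\,I\{|\hat p_y(x,y)|>\lambda_n\}$.

**Theorem 4.1.** *Assume (CU). Let $K\in\mathcal P_k$, and let the bandwidths be nonrandom with $A(K,h_1)<\infty$. For every $n$ and every density $p$,*
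$$
P\big[\,S\{q_y(\cdot,y)\}\ge\min\{\hat N(y),k\}\ \text{for all }y\,\big]\ge1-\alpha .
$$
*If (CP2) holds and the kernel and bandwidths are those of Theorem 3.2, then $P\{\hat N(y)\ge r\}\to1$ for every $y$ and every integer $r\le S\{p_y(\cdot,y)\}$.*

For example, let $Y=m(X)+\epsilon$, where $\epsilon$ is independent of $X$ and has a unimodal density. The smoothed density of $\epsilon$ is unimodal, with mode $y_0$ say. Then $S\{q_y(\cdot,y)\}$ is at most the number of times $m$ crosses $y-y_0$. Rejecting monotonicity of $m$ when $\hat N(y)\ge2$ for some $y$ is therefore a test of level $\alpha$, with no smoothness assumption on $m$ or on the density of $X$.

## 5. Discussion

A kernel cannot preserve all crossing counts and consistently deconvolve normal error. It can preserve any fixed number of them, at the cost given in Theorem 3.1.

The scope of these statements is limited in three ways. First, the lower bounds concern the integrated risk of $\hat p_y$ for deconvoluting kernel estimators with global bandwidths. They are not minimax bounds over all procedures, and they do not cover local linear or variable-bandwidth estimators. Second, faithfulness is a property of the expected surface. Sampling noise can still add crossings to $\hat p_y$, which is why Section 4 uses a threshold. Third, our kernels contain tuning constants that are shown to exist but are not evaluated, and we report no numerical study. Finding kernels that perform well at moderate sample sizes remains open.

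## Appendix A: Technical conditions

**(CU)** $\phi_U$ is real and nowhere zero, and $-\log\phi_U(t)\sim|t|^b/d$ as $|t|\to\infty$ for some $b,d>0$.

**(CP1)** $\iint\tau^2(1+t^4+\tau^4)|\phi_p(t,\tau)|^2\,dt\,d\tau<\infty$. Equivalently, $p_y$, $p_{xxy}$ and $p_{yyy}$ are square integrable.

**(CP2)** $p$ is four times continuously differentiable on $\mathbb R^2$, and its partial derivatives of orders zero to four are bounded.

Below, $c$ and $C$ are positive constants that may change from line to line.

## Appendix B: Relevant existing results

Write $\partial=d/dx$ and $M_f(s)=\int e^{sx}f(x)\,dx$. For smooth $f$, put $H_0[f]=1$ and
$$
H_j[f]=\det\big[(-1)^rf^{(i+r)}\big]_{i,r=0}^{j-1}.
$$
Reflecting $f$ reflects $H_j[f]$. Facts (B1)–(B3) are in Karlin (1968, Chapters 1–5).

**(B1)** The $\mathrm{PF}_2$ densities are the log-concave ones. The $\mathrm{PF}_k$ densities are closed under convolution and affine changes of variable. Normal and one-sided exponential densities are $\mathrm{PF}_k$ for all $k$. If $f$ is a $\mathrm{PF}_k$ density, $S(g)\le k-1$, and $f*g$ converges absolutely, then $S(f*g)\le S(g)$.

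**(B2)** If $g$ is integrable and nonzero, then $g*\gamma_v$ has at most $S(g)$ real zeros, counted with multiplicity.

**(B3)** If $H_j[f]>0$ on $\mathbb R$ for all $j\le k$, then $f$ is $\mathrm{PF}_k$.

**(B4)** A density has a unimodal convolution with every unimodal law if and only if it is log-concave (Ibragimov, 1956).

**(B5)** A log-concave density $f$ with mean zero and variance one satisfies $cI(|x|\le c)\le f(x)\le Ce^{-c|x|}$, with absolute constants (see Lovász and Vempala, 2007, Section 5).

**(B6)** Suppose that $F$ is analytic in a domain, with $|F|\le e^B$ throughout and $|F|\le m$ on a part of the boundary whose harmonic measure at $z$ is $\omega$. Then $\log|F(z)|\le\omega\log m+(1-\omega)B$. This is the two-constants theorem (Ransford, 1995, Chapter 4).

## Appendix C: Proof of Proposition 2.1

(i) Sufficiency follows from (B1). For necessity take $h_1=h_2=1$ and $Y=m(X)+\epsilon$, with $X$ and $\epsilon$ independent and standard normal. Then
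$$
q_y(x,0)=\gamma_1(x)\,m(x)e^{-m(x)^2/4}/(4\sqrt\pi).
$$
By the choice of $m$, this can be made a small positive multiple of any smooth compactly supported function. Let such functions approach a combination of $j\le k$ point masses. With $\check K(x)=K(-x)$, faithfulness then shows that $\sum_{l\le j}c_l\check K(\cdot-y_l)$ has at most $j-1$ sign changes. Taking Fourier transforms shows that this sum is nonzero unless all $c_l$ vanish.

By (B2), $f=\check K*\gamma_v$ therefore has $\det[f(x_i-y_l)]\ne0$ on the connected set of ordered configurations. The determinant is positive when $x_i=y_i+x_0$, $f(x_0)>0$, and the $y_i$ are far apart. So it is positive everywhere. Now let $v\to0$.

(ii) If $K$ is log-concave, then $\bar p(x,\cdot)$ is a multiple of the convolution of the density of $\epsilon$ with log-concave laws, and (B4) applies. Conversely, take $\theta=h_1=1$ and $x=0$, and let $X$ have mean zero. As $h_2\to0$ and $\operatorname{Var}(X)\to\infty$, a positive multiple of $\bar p(0,\cdot)$ converges pointwise to $K*f_\epsilon$, which is therefore unimodal. By weak limits, the convolution of $K$ with every unimodal law is unimodal. In particular $K$ is unimodal and hence nonnegative, and (B4) applies again. ∎

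## Appendix D: Hankel determinants and exponential factors

Let $\mathcal G_k$ be the class of densities $g*\gamma_v$ with $g$ a $\mathrm{PF}_k$ density and $v>0$.

**Lemma D.1.** *If $f\in\mathcal G_k$, then $H_j[f]>0$ on $\mathbb R$ for $j\le k$.*

*Proof.* Letting the points in a minor coalesce gives $H_j[f]\ge0$. If $H_j[f](x)=0$, some nontrivial combination $\sum_{r<j}c_rf^{(r)}$ has a zero of order $j$ at $x$. This combination equals $\gamma_{v/2}*g*\sum_rc_r\gamma_{v/2}^{(r)}$. The last factor is a normal density times a polynomial of degree below $j$. By (B1) and (B2), the combination has at most $j-1$ zeros, a contradiction. ∎

For real $a,a'$, write $f_+=(a+\partial)f$, $f_-=(a'-\partial)f$ and $f_\pm=(a+\partial)(a'-\partial)f$. The rows of the matrix defining $H_{j+1}[f]$ correspond to the operators $1,\partial,\dots,\partial^j$. Replace them by
$$
1,\ (a+\partial),\ (a+\partial)\partial,\ \dots,\ (a+\partial)\partial^{j-1}.
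$$
Treat the columns likewise, with $a'$ and $-\partial$ in place of $a$ and $\partial$. The determinant is unchanged. The Desnanot–Jacobi identity for the first and last rows and columns gives
$$
H_j[f]\,H_j[f_\pm]=H_j[f_+]\,H_j[f_-]+H_{j+1}[f]\,H_{j-1}[f_\pm],\qquad j\ge1. \tag{D.1}
$$
As a polynomial in $a'$, $H_j[(a'-\partial)g]=(a')^jH_j[g]-(a')^{j-1}H_j[g]'+\cdots$. Comparing coefficients of $(a')^{j-1}$ in (D.1) gives, wherever $H_j[f]\neq0$,
$$
\Big(\frac{H_j[f_+]}{H_j[f]}\Big)'=-\frac{H_{j+1}[f]\,H_{j-1}[f_+]}{H_j[f]^2}. \tag{D.2}
$$

The next lemma adapts the classical device of dividing out the nearest pole, used for totally positive sequences by Aissen, Schoenberg and Whitney (1952).

**Lemma D.2.** *Let $k\ge2$ and $f\in\mathcal G_k$. Let $(-a',a)$, with $0<a,a'\le\infty$, be the interior of the set where $M_f$ is finite. Then*
$$
\tilde f=(1+\partial/a)(1-\partial/a')f\in\mathcal G_{k-1}.
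$$
*On $(-a',a)$ one has $M_{\tilde f}(s)=(1-s/a)(1+s/a')M_f(s)$. The variance of $\tilde f$ is that of $f$ minus $a^{-2}+(a')^{-2}$.*

*Proof.* Suppose first that $a$ and $a'$ are finite. By log-concavity, $-f'/f$ increases to $a$, so $f(x-y)/f(x)\to e^{ay}$ as $x\to\infty$.

Take a minor of order $j+1\le k$, divide its last row by $f(x_{j+1})$, and let $x_{j+1}\to\infty$. Then let the other $x_i$ coalesce at $x$ and the $y_l$ coalesce at $0$. This gives a nonnegative determinant with rows
$$
\big((-1)^rf^{(i+r)}(x)\big)_{r=0}^j\quad(0\le i<j),\qquad\text{followed by}\qquad(a^r)_{r=0}^j .
$$
Subtracting from each column $a$ times its predecessor shows that this determinant is $H_j[f_+](x)$. Thus $H_j[f_+]\ge0$ for $j\le k-1$, and by reflection $H_j[f_-]\ge0$. Lemma D.1, (D.1) and induction on $j$ give $H_j[f_\pm]>0$ for $j\le k-1$. By (B3), $\tilde f$ is a $\mathrm{PF}_{k-1}$ density.

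If only $a'$ is infinite, apply this result to the convolution of $f$ with $e^xI(x<0)$; the operator $1-\partial$ removes the added factor. The case where only $a$ is infinite is symmetric. If both are infinite, $\tilde f=f$.

Finally, write $f=f_1*\gamma_{v/2}$ with $f_1\in\mathcal G_k$. The transforms $M_f$ and $M_{f_1}$ are finite on the same set, so $\tilde f=\tilde f_1*\gamma_{v/2}\in\mathcal G_{k-1}$. Integration by parts gives the formula for $M_{\tilde f}$, and differentiating its logarithm twice at zero gives the variance. ∎

Start from $K*\gamma_v$ with $K\in\mathcal P_k$, and apply Lemma D.2 at most $k-1$ times. The successive intervals $(-a_l',a_l)$ are nested and increasing. The final density $f$ has positive variance, and $1+t^2/a^2\le e^{t^2/a^2}$. Therefore
$$
\sum_l\{a_l^{-2}+(a_l')^{-2}\}<1+v,\qquad|\phi_f(t)|\le e^{t^2/2}|\phi_K(t)|. \tag{D.3}
$$

**Lemma D.3.** *There are absolute constants $c_1>0$ and $j_0\ge2$ with the following property. Suppose that $j\ge j_0$, that $f\in\mathcal G_j$ has mean zero and variance at most two, and that $M_f$ is finite on $[-\sqrt j,\sqrt j]$. Then $M_f(s)\le4^j$ for $|s|\le c_1\sqrt j$.*

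*Proof.* Write $M=M_f$ and $\delta=j^{-1/2}$, and let $\sigma_l$ be the $l$th elementary symmetric polynomial. For distinct positive $z_1,\dots,z_j$,
$$
\prod_{i=1}^j(1-z_ie^{-\delta x})=(f*G)(x),\qquad G(x)=\sum_{l=0}^j\frac{(-1)^l\sigma_l(z)}{M(l\delta)}\,e^{-l\delta x}.
$$
The left side has $j$ sign changes, so $G$ has $j$ sign changes by (B1). Hence $G$, as a polynomial in $e^{-\delta x}$, has $j$ positive roots. Letting all $z_i\to1$, we obtain positive $\xi_1,\dots,\xi_j$ with
$$
e_l:=\sigma_l(\xi)=\binom jl\Big/M(l\delta),\qquad0\le l\le j .
$$
By (B5), $1\le M(s)\le1+Cs^2$ for $|s|\le c$. So for large $j$ we have $M(\delta)\le2$ and
$$
\varepsilon:=\frac{\sum_i\xi_i^2}{e_1^2}=1-\Big(1-\frac1j\Big)\frac{M(\delta)^2}{M(2\delta)}\le\frac{C_1}j
$$
for an absolute constant $C_1\ge1$.

Let $e^{(i)}_{l-1}$ be $\sigma_{l-1}$ evaluated without $\xi_i$. Then
$$
le_l=\sum_i\xi_ie^{(i)}_{l-1},\qquad(l+1)e_{l+1}=e_1e_l-\sum_i\xi_i^2e^{(i)}_{l-1}.
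$$
The sequences $(\xi_i)$ and $(e^{(i)}_{l-1})$ are oppositely ordered. Chebyshev's sum inequality with weights $\xi_i/e_1$ gives $\sum_i\xi_i^2e^{(i)}_{l-1}\le\varepsilon e_1\,le_l$. Thus $(l+1)e_{l+1}\ge(1-l\varepsilon)e_1e_l$, which implies
$$
M\{(l+1)\delta\}\le\frac{M(\delta)M(l\delta)}{1-l\varepsilon}\le4M(l\delta),\qquad0\le l\le\frac j{2C_1}.
$$
Since $M$ increases on $[0,\sqrt j]$, the claim follows for $s\ge0$ with $c_1=1/(2C_1)$. Reflection gives it for $s\le0$. ∎

## Appendix E: Lower bounds for the tail energy

**Lemma E.1.** *Let $K\in\mathcal P_2$, and let $f$ be a density with $|\phi_f(t)|\le e^{t^2/2}|\phi_K(t)|$. Suppose that $M_f\le e^B$ on $[-a',a]$, where $0<a,a'<\infty$, and put $w=a+a'$. Then*
$$
\mathcal E_K(T)\ge\exp\{-C(1+B+w^2)e^{\pi T/w}\},\qquad T\ge0,
$$
*where $C$ depends only on $a/a'$.*

*Proof.* Since $\mathcal E_K$ is nonincreasing, it suffices to treat $T\ge w$. The function $\phi_f$ is analytic and bounded by $e^B$ in the strip $-a<\operatorname{Im}z<a'$. Remove the slit $[T,T+w]$, and let $\omega(z)$ be its harmonic measure in the remaining domain.

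By positivity and Hopf's lemma, $\omega(z)\ge c\sin\{\pi(\operatorname{Im}z+a)/w\}$ on the cross-section $\operatorname{Re}z=T-w$. By translation and scaling, $c$ depends only on $a/a'$. In the half-strip to the left of this cross-section, the maximum principle gives
$$
\omega(z)\ge c\,e^{\pi(\operatorname{Re}z-T+w)/w}\sin\{\pi(\operatorname{Im}z+a)/w\}.
$$
Hence $\omega(0)\ge ce^{-\pi T/w}$. As $\phi_f(0)=1$, (B6) yields a point $t_0\in[T,T+w]$ with $|\phi_f(t_0)|\ge\exp(-CBe^{\pi T/w})$. Then
$$
m:=|\phi_K(t_0)|\ge\exp\{-CBe^{\pi T/w}-(T+w)^2/2\}.
$$
The function $\phi_K$ has Lipschitz constant at most one, so $\mathcal E_K(T)\ge\int_0^m(m-t)^2dt=m^3/3$. Finally, $(T+w)^2\le w^2e^{\pi T/w}$. ∎

*Proof of Lemma 3.1(i).* Choose $v>0$ with $w^2<8(k-1)/(1+v)$. Apply Lemma D.2 to $K*\gamma_v$ exactly $k-1$ times, and let $(-a',a)$ be the last interval used. The final density $f$ has $M_f$ finite on this interval. By nesting and (D.3),
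$$
\frac8{(a+a')^2}\le a^{-2}+(a')^{-2}\le\frac{1+v}{k-1}.
$$
So $a+a'>w$. Apply Lemma E.1 on a closed subinterval of length $w$ that has $0$ in its interior. ∎

*Proof of Lemma 3.2(i).* If $k<3j_0$, apply Lemma E.1 with $f=K$; by (B5), $a=a'$ and $B$ can be taken to be absolute constants.

Otherwise put $j=\lfloor k/3\rfloor$. Start from $K*\gamma_1$ and apply Lemma D.2 as long as $\min(a,a')\le\sqrt j$. Each step lowers the variance by at least $1/j$, so the process stops after fewer than $2j$ steps. The final density $f$ lies in $\mathcal G_j$, has variance at most two, and has $M_f$ finite on $[-\sqrt j,\sqrt j]$. Center it, which does not change $|\phi_f|$. By Lemma D.3 and (D.3), Lemma E.1 applies with $a=a'=c_1\sqrt j$ and $B=j\log4$. ∎

## Appendix F: Construction for Lemma 3.1(ii)

We first record how $H_j$ behaves in the tail. Suppose that $0<a_1<\dots<a_k<a_*$ and that, for $r\le2k-2$,
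$$
f^{(r)}(x)=\sum_{l=1}^kc_l(-a_l)^re^{-a_lx}+O(e^{-a_*x}),\qquad x\to\infty. \tag{F.1}
$$
Then, for $j\le k$,
$$
e^{(a_1+\dots+a_j)x}H_j[f](x)\to(-1)^{j(j-1)/2}c_1\cdots c_j\prod_{l<l'\le j}(a_l-a_{l'})^2. \tag{F.2}
$$
The convergence is uniform over families in which the $c_l$ and the implied constant are bounded. To see this, put $N_i(z)=\prod_{l\le i}(z+a_l)$, so that $\det[f^{(i+r)}]=\det[N_i(\partial)N_r(\partial)f]$. After row $i$ is multiplied by $e^{a_{i+1}x}$, the latter matrix converges to a triangular matrix with diagonal entries $c_{i+1}N_i(-a_{i+1})^2$.

*Step 1: the candidates.* Since $8(k-1)/w^2<1$, we can choose $a_1<\dots<a_k<a<w/2$, all close to $w/2$, and a small $v>0$, so that
$$
\sigma^2:=v+2\sum_{l=1}^ka_l^{-2}-2a^{-2}<1 .
$$
Let $g$ be the convolution of $\gamma_v$ with Laplace densities of rates $a_1,\dots,a_k$. Then $g\in\mathcal G_{k+1}$ and $M_g(s)=e^{vs^2/2}\prod_l(1-s^2/a_l^2)^{-1}$. For $0\le\delta\le1$ define
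$$
M_\delta(s)=M_g(s)\Big(1-\frac{s^2}{a^2}\Big)e^{\delta\{1-\cos(\pi s/w)\}},\qquad
f_\delta(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=0}e^{-sx}M_\delta(s)\,ds .
$$
Each $f_\delta$ is real, even and smooth, and $f_0=(1-\partial^2/a^2)g$.

For $|\operatorname{Re}s|\le w/2$ we have $\operatorname{Re}\cos(\pi s/w)\ge0$, so the last factor of $M_\delta$ is bounded by $e$. The factor $e^{vs^2/2}$ decays rapidly along vertical lines. Moving the contour to $\operatorname{Re}s=w/2$ therefore gives (F.1) with $a_*=w/2$, uniformly in $\delta$. The same expansion holds for $g$ and all its derivatives, with coefficients $c_l\ne0$. The coefficients for $f_\delta$ are
$$
c_l\,(1-a_l^2/a^2)\,e^{\delta\{1-\cos(\pi a_l/w)\}} .
$$
By Lemma D.1, the limits (F.2) for $g$ are positive. So there is an $x_0$ such that $H_j[f_\delta](x)>0$ for all $|x|\ge x_0$, $j\le k$ and $\delta\in[0,1]$.

*Step 2: positivity at $\delta=0$.* The function $g_+=(a+\partial)g$ has coefficients $c_l(a-a_l)$. By (F.2),
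$$
H_j[g_+]/H_j[g]\to\prod_{l\le j}(a-a_l)>0\qquad\text{as }x\to\infty .
$$
By (D.2), Lemma D.1 and induction on $j\le k$, this ratio is decreasing, and hence positive everywhere. Since $g$ is even, the same positivity holds for $g_-=(a-\partial)g$. Now (D.1) with $a'=a$ and induction give $H_j[f_0]>0$ on $\mathbb R$ for $j\le k$.

*Step 3: conclusion.* As $\delta\to0$, every derivative of $f_\delta$ converges uniformly to that of $f_0$, by dominated convergence. For small $\delta>0$, the determinants $H_j[f_\delta]$ are thus positive on $[-x_0,x_0]$ as well. By (B3), $f_\delta$ is a $\mathrm{PF}_k$ density. Its variance $\sigma^2+\delta\pi^2/w^2$ is below one if $\delta$ is small enough. Convolve it with a normal density to obtain $K\in\mathcal P_k$. Because $a>a_k$,
$$
|\phi_K(t)|\le|M_\delta(it)|\le\exp[\delta\{1-\cosh(\pi t/w)\}].\qquad∎
$$

## Appendix G: Construction for Lemma 3.2(ii)

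In this appendix, $C$ is an absolute constant that does not depend on the parameter $B\ge2$ chosen below.

*Step 1: the candidate.* Let $f_0(x)=e^{-kx}(1+e^{-x})^{-2k}$. Its Laplace transform is
$$
M_0(s)=\frac{\Gamma(k+s)\Gamma(k-s)}{\Gamma(2k)}=\frac{\pi s}{\sin\pi s}\cdot\frac{\prod_{r=1}^{k-1}(r^2-s^2)}{(2k-1)!}.
$$
After normalization, $f_0$ has variance $\sigma^2=2\sum_{l\ge k}l^{-2}\le4/k$. Put
$$
\psi(s)=\exp\Big(1-\cos\frac s{Bk}\Big),\qquad
\chi(s)=\sum_{r=k}^{2k}\binom{2k}r\psi(s)^r\{1-\psi(s)\}^{2k-r},
$$
$$
f(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=0}e^{-sx}M_0(s)\chi(s)\,ds .
$$
The function $f$ is real and even. Since $1-\chi(s)=O(s^{2k+2})$ at zero, $f$ has the same integral and second moment as $f_0$.

On the strip $|\operatorname{Re}s|\le Bk$ we have $|\psi|<2$. The Schwarz lemma then gives $|1-\psi|\le\min\{3,\,3|s|/(Bk)\}$. As $1-\chi$ is the complementary binomial sum, on this strip
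$$
|1-\chi(s)|\le12^k|1-\psi(s)|^k\le\{36|s|/(Bk)\}^k. \tag{G.1}
$$

*Step 2: expansion of $f-f_0$.* For $|\operatorname{Im}z|\le1$, move the contour for $f-f_0$ to $\operatorname{Re}s=2k-\frac12$, passing the poles $k,\dots,2k-1$. This gives
$$
(f-f_0)(z)=e^{-kz}\Big\{\sum_{l=0}^{k-1}\varepsilon_le^{-lz}+Q(z)\Big\},\qquad
\varepsilon_l=\binom{-2k}l\{\chi(k+l)-1\}.
$$
By (G.1), $|\varepsilon_l|\le(C/B)^k$. On the new contour $s=2k-\frac12+it$,
$$
|M_0(s)|\le\frac{\pi(3k+|t|)^{2k-1}}{(2k-1)!\cosh\pi t}\le2\pi e^{3k+(1-\pi)|t|},\qquad
|1-\chi(s)|\le(72/B)^ke^{|t|/2}.
$$
Also $|e^{-itz}|\le e^{|t|}$ and $5/2<\pi$. Integrating over $t$ yields
$$
|Q(z)|\le(C/B)^ke^{-(k-1/2)\operatorname{Re}z}. \tag{G.2}
$$

*Step 3: diagonalizing the Hankel matrix.* Fix $x\ge0$ and put $\kappa=e^{-x}$. For $|\zeta|\le1/5$ let
$$
u(\zeta)=\log\{(1+\kappa\zeta)/(1-\zeta)\},
$$
so that $|u|<1/2$, $u(0)=0$ and $u'(0)>0$. Write $u_1=u(\zeta_1)$ and $u_2=u(\zeta_2)$, and define
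$$
\mathcal A_F(\zeta_1,\zeta_2)=\frac{F(x+u_1+u_2)}{f_0(x)\,e^{-k(u_1+u_2)}(1+\kappa\zeta_1)^{2k}(1+\kappa\zeta_2)^{2k}} .
$$
Up to a positive factor, the matrix of Taylor coefficients of $\mathcal A_F$ is obtained from $[F^{(i+r)}(x)]$ by an invertible real triangular congruence. Corresponding leading principal minors therefore have the same sign.

Direct calculation gives
$$
1+\kappa e^{-u_1-u_2}=\frac{(1+\kappa)(1+\kappa\zeta_1\zeta_2)}{(1+\kappa\zeta_1)(1+\kappa\zeta_2)},
\qquad\text{so}\qquad\mathcal A_{f_0}=(1+\kappa\zeta_1\zeta_2)^{-2k}.
$$
The coefficient matrix of $\mathcal A_{f_0}$ is thus diagonal. Its $i$th entry, $i\ge0$, has sign $(-1)^i$ and modulus at least $\kappa^i$.

*Step 4: diagonal dominance.* With $F_l(\zeta)=(1-\zeta)^l(1+\kappa\zeta)^{-2k-l}$, Step 2 gives
$$
\mathcal A_{f-f_0}=(1+\kappa)^{2k}\Big\{\sum_{l<k}\varepsilon_l\kappa^lF_l(\zeta_1)F_l(\zeta_2)+\frac{Q(x+u_1+u_2)}{(1+\kappa\zeta_1)^{2k}(1+\kappa\zeta_2)^{2k}}\Big\}.
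$$
For $i,l<k$, the coefficient of $\zeta^i$ in $F_l$ has modulus at most $2^{5k}\kappa^{\max(i-l,0)}$. For $i,r<k$, the sum over $l$ therefore contributes at most $(C/B)^k\kappa^i$ to the coefficient of $\zeta_1^i\zeta_2^r$. By (G.2) and Cauchy's estimate on $|\zeta_1|=|\zeta_2|=1/5$, the remaining term contributes at most $(C/B)^k\kappa^{k-1/2}\le(C/B)^k\kappa^i$.

Choose an absolute $B$ such that $k(C/B)^k<1$ for all $k\ge2$. The leading $k\times k$ coefficient matrix of $\mathcal A_f$ is then strictly diagonally dominant by rows, with diagonal signs $(-1)^i$. Its leading minor of order $j$ has sign $(-1)^{j(j-1)/2}$, which means that $H_j[f](x)>0$. By evenness this holds for all $x$, and (B3) shows that $f$ is $\mathrm{PF}_k$.

*Step 5: decay.* For real $t$ we have $0<\psi(it)\le1$, and hence $0\le\chi(it)\le4^k\psi(it)^k$. Let $K$ be $f$ normalized to integral one and variance one. Using $\sigma\le2/\sqrt k$,
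$$
|\phi_K(t)|\le\chi(it/\sigma)\le\exp\Big\{3k-k\cosh\frac t{2B\sqrt k}\Big\}.\qquad∎
$$

## Appendix H: Proofs of the theorems

Write $L=\log n$. For $K\in\mathcal P_2$, (B5) shows that $K$ has a fixed uniform density as a mixture component with a fixed weight. Hence $1-|\phi_K(t)|\ge c\min(t^2,1)$. It follows from (3.1) that
$$
\mathrm{IB}\ge c\{\min(h_1,1)^4+\min(h_2,1)^4\}, \tag{H.1}
$$
with $c>0$ depending only on $p$. Also $\|\bar p_y\|\le\|p_y\|$, and for every $T\ge0$,
$$
V(K,h_1)\ge\frac{\mathcal E_K(T)}{2\pi h_1}\inf_{|t|\ge T/h_1}\phi_U(t)^{-2}. \tag{H.2}
$$

### H.1. Proof of Theorem 3.1

*Lower bound.* Fix $K\in\mathcal P_k$, $0<w<w_k$ and $0<\varepsilon<1$. Put $T=(1-\varepsilon)(w/\pi)\log L$. Lemma 3.1(i) gives $\mathcal E_K(T)\ge n^{-o(1)}$. If $h_1\le T/\{(1+\varepsilon)\Omega_n\}$, then (CU) and (H.2) give $V\ge n^{(1+\varepsilon)^b-o(1)}$.

Consider any subsequence and bandwidths along which the risk is $O(\rho_n^4)$. By (H.1), both bandwidths tend to zero. By (3.2) and the bound on $V$ just obtained, eventually
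$$
h_1>\frac{1-\varepsilon}{1+\varepsilon}\,\frac w\pi\,\rho_n .
$$
The modulus in (3.1) is at least $1-|\phi_K(h_1t)|\sim h_1^2t^2/2$. Fatou's lemma gives $\liminf\mathrm{IB}/h_1^4\ge\|p_{xxy}\|^2/4$. Letting $\varepsilon\to0$ and $w\uparrow w_k$ yields the lower bound
$$
\tfrac14(w_k/\pi)^4\|p_{xxy}\|^2=16(k-1)^2\pi^{-4}\|p_{xxy}\|^2 .
$$

*Upper bound.* Use the kernel and bandwidths of Theorem 3.2. Choose $\theta<1$ with $\beta:=\theta w'/w>1$. For $|t|\le\theta\Omega_n$, we have $1/\phi_U(t)\le n^{\theta^b/2+o(1)}$. For $|t|=\nu\theta\Omega_n$ with $\nu\ge1$, Lemma 3.1(ii) gives
$$
\frac{|\phi_K(h_1t)|}{\phi_U(t)}\le\exp\Big(\delta-\frac\delta2L^{\beta\nu}+C\nu^bL\Big)\le e^{-\nu}
$$
for all large $n$, uniformly in $\nu$. So for some $\eta>0$ and all large $n$,
$$
A(K,h_1)\le n^{1/2-\eta},\qquad V(K,h_1)\le n^{1-\eta}. \tag{H.3}
$$
Hence $\mathrm{IV}=o(h_1^4)$. The modulus in (3.1), divided by $h_1^2$, is at most $(t^2+\tau^2)/2$ and converges to $t^2/2$. By (CP1) and dominated convergence, $\mathrm{IB}/h_1^4\to\|p_{xxy}\|^2/4$. Now let $w',w\downarrow w_k$. ∎

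### H.2. Proof of Theorem 3.2

Let $\hat\phi_n$ be the empirical characteristic function of $(W,Y)$. For $r=1,2$, Fourier inversion bounds $\sup_{x,y}|\partial_y^r(\hat p-\bar p)|$ by
$$
Z_r=\frac1{4\pi^2}\iint|\tau|^re^{-h_2^2\tau^2/2}\,\frac{|\phi_K(h_1t)|}{\phi_U(t)}\,\big|\hat\phi_n(t,\tau)-E\hat\phi_n(t,\tau)\big|\,dt\,d\tau. \tag{H.4}
$$
Since $E|\hat\phi_n-E\hat\phi_n|\le n^{-1/2}$, (H.3) gives $EZ_r\le Cn^{-\eta}h_2^{-r-1}=o(h_1^2)$. Taylor expansion of $\bar p$ under (CP2) then shows that, uniformly in $(x,y)$,
$$
\hat p_y=p_y+\tfrac12h_1^2p_{xxy}+o_P(h_1^2),\qquad\hat p_{yy}=p_{yy}+o_P(1). \tag{H.5}
$$
Take a compact interval around $y_M$ on which $p_{yy}(x,\cdot)<0$. With probability tending to one, $\hat p_y(x,\cdot)$ is strictly decreasing on this interval and changes sign there. The mean value theorem and (H.5) give the stated expansion of its zero. ∎

### H.3. Proof of Theorem 3.3

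*Lower bound.* Let $C_0$ be the constant $C$ of Lemma 3.2(i), and put $T=C_0^{-1}\sqrt k\log(eL/k)$. Then $\mathcal E_K(T)\ge n^{-eC_0}$ for all $K\in\mathcal P_k$.

If $h_1\le c_0r_{n,k}$, then $T/h_1\ge L^{1/b}/(c_0C_0)$ and $h_1\le2c_0\sqrt L$. For a sufficiently small $c_0$, (CU) and (H.2) give $V\ge n^2$ for all large $n$, uniformly in $k$ and $K$. If also $h_2\le1$, then $\mathrm{IV}\ge1$ for large $n$. In the remaining cases, $h_1>c_0r_{n,k}$ or $h_2>1$, the bound follows from (H.1).

*Upper bound.* Take $K$ and $c$ from Lemma 3.2(ii). Choose $\theta>0$ such that $2\theta^b\nu^b/d\le e^\nu/12$ for all $\nu\ge0$, and set
$$
h_1=\frac{4r_{n,k}}{c\theta},\qquad h_2=L^{-1/b}\le\min(1,r_{n,k}).
$$
Write $|t|=\nu\theta L^{1/b}$. By (CU),
$$
1/\phi_U(t)\le Ce^{2|t|^b/d}\le C\exp(Le^\nu/12),
$$
which is at most $Cn^{1/4}$ for $\nu\le1$. For $\nu\ge1$, since $k\le L$,
$$
|\phi_K(h_1t)|\le\exp\Big\{3k-\frac k2\Big(\frac{eL}k\Big)^{4\nu}\Big\}\le\exp\Big(3L-\frac L2e^{4\nu}\Big)\le\exp(-2Le^\nu).
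$$
Hence $V\le Cn^{1/2}L^{1/b}$ and $\mathrm{IV}=o(h_2^4)$, uniformly in $k$. The modulus in (3.1) is at most $\min\{2,(h_1^2t^2+h_2^2\tau^2)/2\}$, so (CP1) gives $\mathrm{IB}\le C\min(1,r_{n,k})^4$. ∎

### H.4. Proof of Theorem 4.1

Let $B_n=A(K,h_1)/(2\pi^2h_2^2)$. The variable $Z_1$ in (H.4) has mean at most $B_n/\sqrt n$, and changing one observation changes it by at most $2B_n/n$. The bounded differences inequality (McDiarmid, 1989) gives $P(Z_1>\lambda_n)\le\alpha$.

On the event $Z_1\le\lambda_n$, the functions $\bar p_y$ and $\hat p_y$ have the same sign wherever $|\hat p_y|>\lambda_n$. So $S\{\bar p_y(\cdot,y)\}\ge\hat N(y)$ for all $y$. By Proposition 2.1(i), either $S\{q_y(\cdot,y)\}\ge k$ or $S\{q_y(\cdot,y)\}\ge S\{\bar p_y(\cdot,y)\}$. This proves the first claim.

For the second claim, choose $r+1$ points at which $p_y(\cdot,y)$ alternates in sign. By (H.3), $\lambda_n\to0$, and by (H.5), $\hat p_y$ converges in probability to $p_y$ at these points. ∎

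## References

Aissen, M., Schoenberg, I. J. and Whitney, A. M. (1952). On the generating functions of totally positive sequences I. *J. Analyse Math.* **2**, 93–103.

Babaud, J., Witkin, A. P., Baudin, M. and Duda, R. O. (1986). Uniqueness of the Gaussian kernel for scale-space filtering. *IEEE Trans. Pattern Anal. Mach. Intell.* **8**, 26–33.

Balabdaoui, F., Bissantz, K., Bissantz, N. and Holzmann, H. (2010). Demonstrating single and multiple currents through the E. coli-SecYEG-pore: testing for the number of modes of noisy observations. *J. Amer. Statist. Assoc.* **105**, 136–146.

Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83**, 1184–1186.

Chaudhuri, P. and Marron, J. S. (2000). Scale space view of curve estimation. *Ann. Statist.* **28**, 408–428.

Chen, Y.-C., Genovese, C. R., Tibshirani, R. J. and Wasserman, L. (2016). Nonparametric modal regression. *Ann. Statist.* **44**, 489–514.

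Einbeck, J. and Tutz, G. (2006). Modelling beyond regression functions: an application of multimodal regression to speed–flow data. *J. Roy. Statist. Soc. Ser. C* **55**, 461–475.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.

Ibragimov, I. A. (1956). On the composition of unimodal distributions. *Theory Probab. Appl.* **1**, 255–260.

Karlin, S. (1968). *Total Positivity, Vol. I.* Stanford University Press.

Khare, A. (2020). Multiply positive functions, critical exponent phenomena, and the Jain–Karlin–Schoenberg kernel. arXiv:2008.05121.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**, 307–358.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

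Meister, A. (2009). On testing for local monotonicity in deconvolution problems. *Statist. Probab. Lett.* **79**, 312–319.

Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

Schmidt-Hieber, J., Munk, A. and Dümbgen, L. (2013). Multiscale methods for shape constraints in deconvolution: confidence statements for qualitative features. *Ann. Statist.* **41**, 1299–1328.

Schoenberg, I. J. (1951). On Pólya frequency functions I. The totally positive functions and their Laplace transforms. *J. Analyse Math.* **1**, 331–374.

Schoenberg, I. J. (1955). On the zeros of the generating functions of multiply positive sequences and functions. *Ann. of Math.* **62**, 447–471.

Silverman, B. W. (1981). Using kernel density estimates to investigate multimodality. *J. Roy. Statist. Soc. Ser. B* **43**, 97–99.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* **21**, 169–184.

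Zhou, H. and Huang, X. (2016). Nonparametric modal regression in the presence of measurement error. *Electron. J. Statist.* **10**, 3579–3620.
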